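# On Removing the Correlation Sidelobes of Constant Modulus MIMO Radar Signals Without Changing the Beam Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant modulus probing signals for MIMO radar are usually designed by weighing beam pattern error against correlation sidelobes. We show when this compromise is unnecessary at nonzero lags. Consider any waveform with $L$ snapshots, and let $b$ be its peak whitened snapshot power at $K$ given directions (the average is at most $K$). Suppose that $L\ge C_0b^2d\log^2L$, where $C_0$ is an absolute constant. We prove that reordering and phase-rotating the snapshots makes all aperiodic auto- and cross-correlations at these directions exactly zero on any $d$ prescribed lags between $1$ and $L/2$. The length, the moduli and the entire beam pattern are unchanged. A randomized iteration finds the phases at a geometric rate. For uniform linear arrays with $M\ge2K$ antennas, almost every waveform needs length of order $K^2d$ for such a rearrangement, so the condition is optimal up to the logarithmic factor when $b=O(K)$. The proof rests on a solvability theorem for quadratic equations in unimodular variables. That theorem also gives exact synthesis of unit-diagonal covariances near the identity at nearly minimal length. Finally, the delayed sidelobe energy at every local minimum of the weighted design objective is bounded independently of $L$.

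**Index Terms**

MIMO radar, Beam pattern, Constant modulus probing signal, Zero correlation zone, Quadratic equations.

## I. Introduction

A collocated MIMO radar shapes its transmit beam through the covariance of its probing signals. It separates echoes in range through their correlations at nonzero lags. Both tasks must be carried out by one constant modulus waveform, and a designer needs to know how much of the first has to be given up for the second.

Earlier work follows three lines: (1) optimizing a covariance matrix and then approximating it by a waveform [2]–[4]; (2) designing sequences for their correlations alone [5]–[8]; (3) minimizing a weighted sum of the two errors over the waveform [1], [9].

In [2] and [3], the beam pattern is designed at the covariance level. In [4], Li, Stoica and Zheng approximate a given covariance, with small delayed correlations, by a cyclic algorithm. In [5] and [6], numerical optimization gives nearly zero sidelobes on a window of lags. Random phases give provably small sidelobes [7], and complementary sequences [8] give exact cancellation for specially structured codes. In [1], Wang, Wang, Liu and Luo optimize the weighted objective directly over the phases. They prove a $1/2$-approximation property for the local minima of a single squared quadratic term. In their experiments, a fourfold increase in length lowers the auto-correlation sidelobes by 40 to 50 dB, and heavier sidelobe weights barely affect the beam pattern. This suggests that the two requirements stop competing once the code is long enough. To our knowledge, no such statement has been proved for general beam patterns.

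This paper proves it for every waveform whose power at the target directions is sufficiently spread over time. The main tool is a criterion for a system of quadratic equations to have a unimodular solution. The quantity in the criterion is taken from Barvinok and Rudelson [10], the closest earlier result. They show that $m$ real equations $x^TQ_kx=\operatorname{tr}Q_k$, with orthonormal $Q_k$, are solvable if $\|\sum Q_k^2\|\le c/m$. Their theorem does not cover our problem, because the modulus constraints alone make this norm at least $1/2$.

## II. Problem Formulation and Analysis

### A. System parameters

We use the model of [1]. The waveform $\mathbf X\in\mathbb C^{L\times M}$ has entries on the unit circle $\mathbb T$, and its rows are the snapshots. The steering vector and the beam pattern are

$$\mathbf a_\theta=[1,\ e^{j\pi\sin\theta},\dots,e^{j\pi(M-1)\sin\theta}]^T,\qquad P(\theta)=\mathbf a_\theta^H\mathbf X^H\mathbf X\mathbf a_\theta .$$

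Only Theorem 5 uses this particular form of $\mathbf a_\theta$. For target directions $\theta_1,\dots,\theta_K$, put $\mathbf A=[\mathbf a_{\theta_1}\cdots\mathbf a_{\theta_K}]$ and $\mathbf Y=\mathbf{XA}$. Let $\mathbf S_\ell$ be the $L\times L$ matrix with ones in positions $(n,n+\ell)$ and zeros elsewhere. The spatial correlations are

$$P_{\rm c}(\ell,\theta_i,\theta_k)=(\mathbf Y^H\mathbf S_\ell\mathbf Y)_{ik}.$$

The lags of interest form a set $\mathcal L\subset\{1,\dots,\lfloor L/2\rfloor\}$ of size $d\ge1$. Negative lags follow by conjugation.

Let $r=\operatorname{rank}\mathbf Y$, and exclude the trivial case $r=0$. Take an $L\times r$ matrix with the same column space as $\mathbf Y$ and with orthogonal columns of norm $\sqrt L$. Its rows $c_n^T$ are the *whitened snapshots*. We have

$$\sum_nc_nc_n^H=LI,\qquad b:=\max_n\|c_n\|^2. \tag{1}$$

The average of $\|c_n\|^2$ is $r\le K$, so $b/r$ is a peak-to-average ratio. If $\mathbf Y^H\mathbf Y\succeq\tau LI$, then $b\le KM^2/\tau$ whatever the length.

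### B. Model formulation

The objective of [1], where $\mathcal L=\{1,\dots,d\}$, is $f=f_0+f_1$ with

$$f_0=w_{\rm b}^2\sum_{\theta\in\Theta}|\alpha p(\theta)-P(\theta)|^2+w_{\rm cc}^2\sum_{i\ne k}|P_{\rm c}(0,\theta_i,\theta_k)|^2,$$

$$f_1=\sum_{\ell\in\mathcal L}\sum_{i,k}w_{ik}^2|P_{\rm c}(\ell,\theta_i,\theta_k)|^2 .$$

Here $p$ is the desired pattern on an angle grid $\Theta$, and $\alpha$ is a free scale. The weights are positive, with $w_{ii}=w_{\rm ac}$ and $w_{ik}=w_{\rm cc}$ for $i\neq k$.

A *rearrangement* of $\mathbf X$ is a matrix $\mathbf X'=\operatorname{diag}(z)\mathbf{PX}$, where $\mathbf P$ is a permutation matrix and $z\in\mathbb T^L$. It has constant modulus and satisfies $\mathbf X'^H\mathbf X'=\mathbf X^H\mathbf X$. It therefore has the same beam pattern and the same $f_0$.

**Theorem 1.** *There is an absolute constant $C_0$ such that every waveform with*

$$L\ge C_0\,b^2d\log^2L \tag{2}$$

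*has a rearrangement $\mathbf X'$ satisfying*

$$\mathbf A^H\mathbf X'^H\mathbf S_\ell\mathbf X'\mathbf A=0\qquad\text{for all }\ell\in\mathcal L. \tag{3}$$

**Corollary.** *If some minimizer of $f_0$ satisfies (2), then $\min f=\min f_0$. Every global minimizer of $f$ then minimizes $f_0$ and has $f_1=0$.*

*Proof:* We have $f\ge f_0$, and the rearranged minimizer attains $f=\min f_0$. ∎

Some restriction on $b$ is needed. If $b=L$, a combination of the columns of $\mathbf Y$ is a single pulse. If no row of $\mathbf Y$ vanishes, that pulse correlates with a neighboring row in every rearrangement.

We prove Theorem 1 in the next two subsections.

### C. Analysis of unimodular quadratic equations

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $G_1,\dots,G_m$ be $N\times N$ Hermitian matrices with zero diagonals and $2\operatorname{tr}(G_iG_k)=\delta_{ik}$. Suppose that*

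$$\varepsilon:=\Big\|\sum_kG_k^2\Big\|\le\frac{c_0}{\log^2N}. \tag{4}$$

*Then, for every Hermitian $T$ with zero diagonal and operator norm $\|T\|\le c_0$, there is $z\in\mathbb T^N$ with $z^HG_kz=\operatorname{tr}(G_kT)$ for all $k$.*

The proof starts from a random point and corrects its phases using a frozen Jacobian. We show that every iterate is a Lipschitz function of the starting point outside a small exceptional set. Concentration then keeps the correction small in the norms that control the nonlinearity. A fixed point argument adjusts the mean.

#### 1) Notation and tools

In this subsection $\mathbb C^N$ is the real space $\mathbb R^{2N}$, with $\langle x,y\rangle=\operatorname{Re}x^Hy$. Transposes and Frobenius norms refer to real-linear maps, so the $G_k$ are orthonormal. Taking traces gives $m\le2N\varepsilon$. By decreasing $c_0$, we may assume that $N$ is large and $m\le N$.

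For $t\in\mathbb R^m$ and $x\in\mathbb C^N$, define

$$G_t=\sum_kt_kG_k,\qquad V(x)t=G_tx,\qquad \nu(x)=\|V(x)\|,\qquad F(x)=(x^HG_kx)_k .$$

Then $\nu$ is a seminorm, $\|V(x)\|_F\le\sqrt\varepsilon\|x\|$, and $\|G_t\|\le\sqrt\varepsilon\|t\|$. Also

$$V(x)^Ty=V(y)^Tx,\qquad F(x)-F(y)=V(x+y)^T(x-y). \tag{5}$$

In particular, $\|F\|\le N$ on $\mathbb T^N$.

For $\xi\in\mathbb T^N$, let $U_\xi\phi=j\xi\odot\phi$, where $\odot$ is the entrywise product. This is an isometry from $\mathbb R^N$ into $\mathbb C^N$. Put

$$\Pi=U_\xi U_\xi^T,\qquad \Gamma=2U_\xi^TV(\xi).$$

The Jacobian of $F$ with respect to the phases of $\xi$ is $\Gamma^T$. For fixed $t$, the derivative of $\Gamma t$ is the symmetric matrix

$$H_t=2U_\xi^TG_tU_\xi-2\operatorname{diag}\big(\operatorname{Re}\bar\xi_n(G_t\xi)_n\big). \tag{6}$$

Let $\xi$ be uniform on $\mathbb T^N$. The entry $(\Gamma t)_n=2\operatorname{Im}\bar\xi_n(G_t\xi)_n$ has mean square $2\sum_i|(G_t)_{ni}|^2$. Hence $\mathbb E\,\Gamma^T\Gamma=I$.

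Set $q=10\log N$ and $\eta=q\sqrt\varepsilon\le10\sqrt{c_0}\le1$. We write $[Z]_s=(\mathbb E|Z|^s)^{1/s}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The letters $\gamma,\gamma'$ denote independent standard real Gaussian vectors of the appropriate dimensions. We use three known facts, in which $|\cdot|$ is any seminorm and $s\ge1$.

**(C)** If $\|W\|\le a$, then $[\,|W\gamma|\,]_s\le a[\,|\gamma'|\,]_s$. This follows by adding an independent Gaussian vector to $W\gamma$ and applying Jensen's inequality.

**(P)** The Maurey–Pisier inequality [11, Thm. 2.2] states that, for a locally Lipschitz, integrable, vector-valued $\Psi$,

$$[\,|\Psi(\gamma)-\mathbb E\Psi|\,]_s\le\tfrac\pi2[\,|D\Psi(\gamma)\gamma'|\,]_s .$$

Uniform phases are a $\sqrt{2\pi}$-Lipschitz image of $\gamma$. By (C), the inequality therefore holds for Lipschitz functions of $\xi$, with another absolute constant and with $D$ the derivative in the phases. Odd functions of $\xi$ have mean zero.

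**(K)** Let $B_i$ be real matrices with at most $N^3$ rows and columns. Let $\zeta_i$ be independent standard Gaussians or random signs. Call $\max_{\|t\|=1}\sum\|B_it\|^2$ and $\max_{\|x\|=1}\sum\|B_i^Tx\|^2$ the *two variances*. If both are at most $a^2$, then

$$\Big[\big\|\textstyle\sum_i\zeta_iB_i\big\|\Big]_{4q}\lesssim a\sqrt q .$$

This is the noncommutative Khintchine inequality, obtained by integrating the tail bound in [12, Thm. 1.5].

We also use that a maximum of $N$ random variables costs only a factor $N^{1/s}\le2$ in $[\cdot]_s$ when $s\ge q$.

#### 2) The random starting point

Define

$$\rho=\max_n\Big(\sum_k|(G_k\xi)_n|^2\Big)^{1/2},\qquad \omega=\max_{\|t\|=1}\|G_t\Pi V(\xi)\|_F .$$

**Lemma 1.** *We have*

$$[\rho]_{4q}+[\omega]_{4q}\lesssim\sqrt{q\varepsilon},\qquad [\nu(\gamma)]_{4q}+[\nu(\xi)]_{4q}\lesssim1,\qquad [\|\Gamma^T\Gamma-I\|]_q\lesssim\eta .$$

*Proof:* Let $x=\sum\zeta_ix_i$ with orthonormal $x_i$, and let $Q$ be a fixed contraction. Consider the maps $B_it=(G_tQG_kx_i)_k$. For unit vectors $t$ and $y=(y_k)_k$,

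$$\sum_i\|B_it\|^2\le\sum_k\|G_tQG_k\|_F^2\le\varepsilon,$$

$$\sum_i\|B_i^Ty\|^2\le\sum_n\Big\|\sum_kG_kQ^TG_ny_k\Big\|^2\le\varepsilon\sum_{n,k}\|G_ny_k\|^2\le\varepsilon^2 .$$

Thus (K) gives

$$\Big[\max_{\|t\|=1}\|G_tQV(x)\|_F\Big]_{4q}\lesssim\sqrt{q\varepsilon}. \tag{7}$$

Generate $\xi$ by multiplying a uniform vector $\xi'$ by independent signs. Given $\xi'$, the projector $\Pi$ is fixed and $\xi$ has the form of $x$ above. So (7) bounds $\omega$. Under the same conditioning, $((G_k\xi)_n)_k$ is a signed sum of vectors whose squared norms total $(\sum_kG_k^2)_{nn}\le\varepsilon$. So (K) bounds $\rho$.

Next apply (P) to $V(\gamma)^TV(\gamma)$, whose mean is $I$. Its derivative is $V(\gamma)^TV(\gamma')$ plus the transpose. Given $\gamma$, the two variances of $V(\gamma)^TV(\gamma')$ are at most $\max_{\|t\|=1}\|G_tV(\gamma)\|_F^2$ and $\varepsilon\nu(\gamma)^2$. By (K) and (7),

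$$[\nu(\gamma)]_{4q}^2\lesssim1+\eta+\eta[\nu(\gamma)]_{4q}.$$

Hence $[\nu(\gamma)]_{4q}\lesssim1$. The bound for $\nu(\xi)$ follows from (P) and (C).

Finally, the derivative of $\Gamma^T\Gamma$ along $\gamma$ is the map $t\mapsto\Gamma^TH_t\gamma$ plus its transpose. The rows of $\Gamma$ have norm at most $2\rho$. Write $H_k$ for (6) with $G_k$ in place of $G_t$. For unit $t$, the two variances are bounded by

$$\|H_t\Gamma\|_F^2\le(4\omega+4\rho\nu(\xi))^2,\qquad \sum_k\|H_k\Gamma t\|^2\le32(\varepsilon+\rho^2)\nu(\xi)^2 .$$

Now apply (P), (K) and Hölder's inequality. ∎

By Markov's inequality, there is an absolute constant $\nu_0\ge1$ with $\Pr(\nu(\xi)>\nu_0)\le N^{-10}$. Put $\lambda=4\nu_0$.

#### 3) The phase correction

Let $\kappa\le1/2$ be a constant to be chosen, and assume $\eta\le\kappa^2$. Hidden constants will not depend on $\kappa$. Let $\Delta$ be a Hermitian matrix with zero diagonal and $\|\Delta\|\le\kappa^{3/2}$. It will steer the mean.

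Let $\chi$ project each entry onto the disc of radius $\kappa$, and set $\psi=U_\xi^T\chi(\Delta\xi)$. Then $\psi$ is even and $2\kappa$-Lipschitz in $\xi$, and $\|\psi\|_\infty\le\kappa$. For a pair $(\xi,t)$, define

$$\phi=\psi+\Gamma t,\qquad z=\xi\odot e^{j\phi},\qquad v=z-\xi,\qquad h(\xi,t)=t-F(z),$$

$$\sigma(\xi,t)=\|\Gamma^T\Gamma-I\|+\|G_t\|+\|G_t\xi\|_\infty+\nu(v).$$

**Lemma 2.** *Let $t=t(\xi)$ be even and $\lambda$-Lipschitz on $\mathbb T^N$, with $\|\mathbb Et\|\le1$. Then*

$$[\sigma(\xi,t(\xi))]_q\lesssim\kappa,\qquad \|\mathbb E\,zz^H-I-\Delta\|\lesssim\kappa^2. \tag{8}$$

*Proof:* By (P), (C) and (K), we have $[\|G_t\|]_{4q}\lesssim\sqrt{q\varepsilon}$. The vector $u=G_t\xi$ is odd, and $Du=V(\xi)Dt+G_tU_\xi$. The derivative of each entry of $u$ has norm at most $\lambda\rho+\|G_t\|$. So (P) gives $[\|u\|_\infty]_{4q}\lesssim\eta$. Note that $\|\Gamma t\|_\infty\le2\|u\|_\infty$ and $\|H_t\|\le2\|G_t\|+2\|u\|_\infty$.

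Write $v=v_0+v_1$, where

$$v_0=\xi\odot(e^{j\psi}-1),\qquad v_1=\xi\odot e^{j\psi}\odot(e^{j\Gamma t}-1).$$

Both terms are odd. Since $v_0$ is $3\kappa$-Lipschitz, (P), (C) and Lemma 1 give $[\nu(v_0)]_q\lesssim\kappa$. Differentiating $v_1$ gives

$$Dv_1=U_z\Gamma\,Dt+W,\qquad \|W\|\le4\|u\|_\infty+\|H_t\|,\qquad [\|W\|]_{4q}\lesssim\eta. \tag{9}$$

Since $\|U_z-U_\xi\|\le\kappa+2\|u\|_\infty$, it follows that

$$[\|Dv_1-2\Pi V(\xi)Dt\|]_q\lesssim\kappa .$$

Given $\xi$, the quantity $\nu(\Pi V(\xi)\gamma)$ is the norm of $\sum_k\gamma_kV(\Pi G_k\xi)$. The first variance of this series is $\omega^2$. The second is

$$\max_{\|x\|=1}\sum_k\|V(\xi)^T\Pi G_kx\|^2\le\varepsilon\nu(\xi)^2 .$$

Hence (P), (C) and (K) give $[\nu(v_1)]_q\lesssim\kappa+\eta$. With Lemma 1, this proves the first bound in (8).

For an odd Lipschitz vector $x(\xi)$, put $\mathsf s(x)=\max_{\|a\|=1}[\langle a,x\rangle]_2$. The Cauchy–Schwarz inequality and (P) give

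$$\|\mathbb E\,xy^H\|\le2\mathsf s(x)\mathsf s(y),\qquad \mathsf s(x)\lesssim\max_{\|a\|=1}[\|(Dx)^Ta\|]_2. \tag{10}$$

In particular, $\mathsf s(v_0)\lesssim\kappa$.

We claim that $\mathsf s(v_1)\lesssim\eta$. Fix a unit vector $a$ and put $x=U_\xi U_z^Ta$, so that $\Gamma^TU_z^Ta=2V(\xi)^Tx$. The vector $V(\xi)^Tx$ is odd, and its derivative is $V(x)^TU_\xi+V(\xi)^TDx$. Since $x_n=j\xi_n\langle jz_n,a_n\rangle$, the map $Dx$ is $\operatorname{diag}(|a_n|)$ times a map of norm at most $1+\|Dz\|$. The derivative of $V(\xi)^Tx$ therefore has Frobenius norm at most

$$\sqrt\varepsilon+\rho(1+\|Dz\|),\qquad\text{where }\|Dz\|\le2+2\lambda\nu(\xi)+\|W\| .$$

By (P), $[\|V(\xi)^Tx\|]_2\lesssim\eta$. The claim follows from (9) and (10).

Now put $g=\Delta\xi$ and split $v_0=\Pi g+v_2+v_3$, where

$$v_2=\xi\odot(e^{j\psi}-1-j\psi),\qquad v_3=\Pi(\chi(g)-g).$$

The vector $v_2$ is odd and $O(\kappa^2)$-Lipschitz, so $\mathsf s(v_2)\lesssim\kappa^2$. The vector $v_3$ is also odd. The $n$th entry of $Dv_3\,\gamma$ vanishes if $|g_n|<\kappa$. Otherwise its modulus is at most $|g_n||\gamma_n|+|(\Delta U_\xi\gamma)_n|$. Since $\|\Delta\|\le\kappa$,

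$$\|(Dv_3)^Ta\|^2\le4\sum_{n:\,|g_n|\ge\kappa}|a_n|^2|g_n|^2\le4\kappa^{-2}\sum_n|a_n|^2|g_n|^4 .$$

We have $\mathbb E|g_n|^4\le2\|\Delta\|^4\le2\kappa^6$, so $\mathsf s(v_3)\lesssim\kappa^2$.

Finally, $(\Pi g)_n=(g_n-\xi_n^2\bar g_n)/2$ and $\Delta_{nn}=0$. Hence $\mathbb E\,(\Pi g)\xi^H=\Delta/2$. We have shown that $\mathsf s(v)\lesssim\kappa$ and $\mathsf s(v-\Pi g)\lesssim\kappa^2$. Expanding $(\xi+v)(\xi+v)^H$ and using (10) proves the second bound in (8). ∎

Call a pair $(\xi,t)$ *$\beta$-regular* if $\nu(\xi)\le\nu_0$ and $\sigma(\xi,t)\le\beta$.

**Lemma 3.** *If $\kappa\le\beta\le1$, any two $\beta$-regular pairs satisfy*

$$\|h(\xi,t)-h(\tilde\xi,\tilde t)\|\le2\nu_0\|\xi-\tilde\xi\|+O(\beta\delta),\qquad \delta=\|\xi-\tilde\xi\|+\|t-\tilde t\| .$$

*Proof:* Tildes mark the quantities of the second pair. We have

$$(\Gamma-\tilde\Gamma)\tilde t=2U_\xi^TG_{\tilde t}(\xi-\tilde\xi)+2(U_\xi-U_{\tilde\xi})^TG_{\tilde t}\tilde\xi=O(\beta\delta).$$

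Thus $\phi-\tilde\phi=\Gamma(t-\tilde t)+O(\beta\delta)$. The entries of $\phi$ and $\tilde\phi$ are at most $3\beta$ in modulus, so

$$v-\tilde v=(\xi-\tilde\xi)\odot(e^{j\tilde\phi}-1)+\xi\odot(e^{j\phi}-e^{j\tilde\phi})=U_\xi\Gamma(t-\tilde t)+O(\beta\delta).$$

Compare the three terms of $F(z)=F(\xi)+2V(\xi)^Tv+F(v)$ at the two pairs. By (5), the first changes by at most $2\nu_0\|\xi-\tilde\xi\|$, and the third by at most $2\beta\|v-\tilde v\|=O(\beta\delta)$. The second changes by

$$2V(\xi)^T(v-\tilde v)+2V(\tilde v)^T(\xi-\tilde\xi)=\Gamma^T\Gamma(t-\tilde t)+O(\beta\delta)=t-\tilde t+O(\beta\delta).$$

Subtracting these changes from $t-\tilde t$ proves the lemma. ∎

#### 4) Proof of Theorem 2

Choose $\beta\le1/2$ so small that, whenever $\kappa\le\beta$, any two $2\beta$-regular pairs satisfy

$$\|h(\xi,t)-h(\tilde\xi,\tilde t)\|\le3\nu_0\|\xi-\tilde\xi\|+\tfrac14\|t-\tilde t\|. \tag{11}$$

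Then choose $\kappa\le\beta$ so that the two bounds in (8) are at most $\beta/e$ and $\kappa^{3/2}/4$. Finally, choose $c_0\le\kappa^{3/2}/2$ so that $\eta\le\kappa^2$ and $N$ is large enough for the estimates below.

For each $\Delta$, define functions of $\xi$ by $t_0=0$ and

$$t_{k+1}=t_k-F(z_k)+\mathbb EF(z_k),\qquad z_k=z(\xi,t_k(\xi)). \tag{12}$$

They are even, have mean zero, and are continuous in $(\xi,\Delta)$. They satisfy $\|t_k\|\le2kN$ and $t_{k+1}=h(\xi,t_k)-\mathbb Eh(\xi,t_k)$.

*Step 1: the iterates stay regular.* Let $\Omega_k$ be the set of $\xi$ for which $(\xi,t_i(\xi))$ is $\beta$-regular for all $i<k$. It is invariant under $\xi\mapsto-\xi$. Since $3\nu_0+\lambda/4=\lambda$, induction with (11) shows that $t_k$ is $\lambda$-Lipschitz on $\Omega_k$. We claim that

$$\Pr(\Omega_k^c)\le2kN^{-10},\qquad 0\le k\le N+1. \tag{13}$$

This is clear for $k=0$. Assume it for some $k\le N$. By Kirszbraun's theorem [13], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $t_k|_{\Omega_k}$ and take the even part, denoted $\hat t_k$.

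This function equals $t_k$ on $\Omega_k$ and is bounded on $\mathbb T^N$ by $2N^2+2\lambda\sqrt N\le3N^2$. Hence $\|\mathbb E\hat t_k\|\le5N^2\Pr(\Omega_k^c)\le1$. By Lemma 2 and Markov's inequality, $(\xi,\hat t_k)$ is $\beta$-regular except with probability $2N^{-10}$. This proves (13) for $k+1$.

Replacing $\hat t_N$ by $t_N$ changes $\mathbb E\,zz^H$ by at most $2N\Pr(\Omega_N^c)$ in norm. So Lemma 2 also gives

$$\|\mathbb E\,z_Nz_N^H-I-\Delta\|\le\kappa^{3/2}/2. \tag{14}$$

*Step 2: the value $F_*=\mathbb EF(z_N)$ is attained exactly.* Put $\mu_k=\mathbb E\|t_{k+1}-t_k\|$. For $1\le k\le N$, the norm of $h(\xi,t_k)-h(\xi,t_{k-1})$ is at most $\|t_k-t_{k-1}\|/4$ on $\Omega_{k+1}$, and at most $4N$ everywhere. Therefore

$$\mu_k\le\mu_{k-1}/2+N^{-7}.$$

Since $\mu_0\le2N$, we get $\mu_N\le N^{-6}$. With probability at least $1-N^{-3}$, it follows that

$$\xi\in\Omega_{N+1}\qquad\text{and}\qquad\|F(z_N)-F_*\|\le N^{-2}. \tag{15}$$

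Fix such a $\xi$. The function $\sigma(\xi,\cdot)$ is $O(1)$-Lipschitz, so $(\xi,t)$ is $2\beta$-regular on the ball $\|t-t_N\|\le1/N$. By (11), the map $t\mapsto h(\xi,t)+F_*$ is a $1/4$-contraction there. It moves the center by at most $N^{-2}$, so it maps the ball into itself. At its fixed point, $F(z)=F_*$.

*Step 3: the choice of $\Delta$.* Consider the continuous map

$$\Delta\mapsto T+\Delta-(\mathbb E\,z_Nz_N^H-I).$$

By (14), it sends the ball of Hermitian zero-diagonal matrices of norm at most $\kappa^{3/2}$ into itself. Brouwer's theorem gives a $\Delta$ with $\mathbb E\,z_Nz_N^H=I+T$. For this $\Delta$ we have $F_*=(\operatorname{tr}G_kT)_k$, and Step 2 completes the proof. ∎

We shall use Theorem 2 in complex form. Let $\mathcal B$ be an orthonormal family of strictly upper triangular complex matrices. The matrices $(B+B^H)/2$ and $j(B-B^H)/2$, for $B\in\mathcal B$, have the required normalization, and

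$$\varepsilon=\tfrac12\Big\|\sum_{B\in\mathcal B}(BB^H+B^HB)\Big\|. \tag{16}$$

The conclusion becomes $z^HBz=\operatorname{tr}(BT)$ for all $B\in\mathcal B$.

### D. Analysis of the snapshot ordering

**Lemma 4.** *Assume (2) with $C_0$ large enough, and order the snapshots uniformly at random. With probability at least $1-L^{-3}$,*

$$\sum_{n=1}^{L-\ell}\overline{c_nc_n^H}\otimes c_{n+\ell}c_{n+\ell}^H\succeq\frac L{300}I\qquad\text{for all }\ell\in\mathcal L, \tag{17}$$

*where $\otimes$ is the Kronecker product.*

*Proof:* Fix $\ell\le L/2$. Each residue class modulo $\ell$ contains at least two positions, so there are $n_0=\lfloor L/4\rfloor$ disjoint pairs $(n,n+\ell)$. Reveal the snapshots in these pairs one pair at a time. Let $Z_i$ be the corresponding terms of (17), so that $0\preceq Z_i\preceq b^2I$.

Before step $i$, there are $n_i\ge L/2+2$ unused snapshots. Let $Q_i\preceq LI$ be the sum of their matrices $cc^H$. The conditional mean of $Z_i$ is

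$$\mathbb E_{i-1}Z_i=\frac{\bar Q_i\otimes Q_i-\sum_{\rm unused}\overline{cc^H}\otimes cc^H}{n_i(n_i-1)}\preceq4I .$$

The subtracted sum is at most $bLI$, and $b\le L/32$. Hence $Q_i\succeq(L/4)I$ implies $\mathbb E_{i-1}Z_i\succeq I/32$.

The matrix Chernoff bound [14, Thm. 2.2] applies to a sum of positive semidefinite $r\times r$ matrices of norm at most $b$, sampled without replacement. If the sum has mean $\mu I$, its least eigenvalue is below $\mu/2$ with probability at most $re^{-\mu/(8b)}$. Apply this to the snapshots placed outside all the pairs, for which $\mu\ge L/2$. These contribute to every $Q_i$. So all $Q_i\succeq(L/4)I$, except with probability $re^{-L/(16b)}$.

The martingale differences $\mathbb E_{i-1}Z_i-Z_i$ are at most $4I$. Their predictable quadratic variation is at most $4n_0b^2I$. The matrix Freedman inequality [15, Thm. 1.2] gives

$$\Pr\Big(\lambda_{\max}\Big(\sum_i(\mathbb E_{i-1}Z_i-Z_i)\Big)\ge x\Big)\le r^2\exp\Big(-\frac{x^2/2}{4n_0b^2+4x/3}\Big).$$

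Take $x=n_0/64$. Outside the two exceptional events, $\sum Z_i\succeq(n_0/64)I\succeq(L/300)I$. Since $1\le r\le b\le L$ and $L/b^2\ge C_0\log^2L$, a union bound over $\ell$ completes the proof. ∎

*Proof of Theorem 1:* Fix an ordering that satisfies (17). Let $\mathcal U_\ell\subset\mathbb C^{L-\ell}$ be the column space of the matrix with rows $(\bar c_n\otimes c_{n+\ell})^T$. Equation (3) is equivalent to

$$\sum_nu_n\bar z_nz_{n+\ell}=0\qquad\text{for all }u\in\mathcal U_\ell,\ \ell\in\mathcal L .$$

By (17), the orthogonal projector onto $\mathcal U_\ell$ has diagonal entries at most $300b^2/L$.

For each $\ell$, place each vector of an orthonormal basis of $\mathcal U_\ell$ on the $\ell$th superdiagonal of an $L\times L$ matrix. This gives an orthonormal family $\mathcal B$. Both $\sum BB^H$ and $\sum B^HB$ are diagonal, and each entry is a sum of at most $d$ diagonal entries of the projectors. By (16),

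$$\varepsilon\le300\,b^2d/L .$$

For $C_0\ge300/c_0$, Theorem 2 applies with $N=L$ and $T=0$. ∎

### E. Analysis of local minima

The snapshot phases also constrain the local minima of $f$, with no condition on $b$ or on the desired pattern. The proof compares dimensions with the number of constraints, in the spirit of rank bounds for semidefinite programs [16].

**Theorem 3.** *Let $w=\max w_{ik}$. Every local minimum of $f$ satisfies*

$$f_1\le16\,w^2K^6M^4d^3 .$$

*Proof:* Multiply row $n$ of $\mathbf X$ by $e^{js\phi_n}$, which leaves $f_0$ unchanged. At $s=0$,

$$\frac{d^2f}{ds^2}=2\sum_{\ell,i,k}w_{ik}^2\Big|\frac{d}{ds}P_{\rm c}(\ell,\theta_i,\theta_k)\Big|^2-2Q(\phi),$$

where

$$Q(\phi)=\sum_{\ell,n}g_{n\ell}(\phi_{n+\ell}-\phi_n)^2,\qquad g_{n\ell}=\operatorname{Re}\sum_{i,k}w_{ik}^2\,\overline{P_{\rm c}(\ell,\theta_i,\theta_k)}\,\bar Y_{ni}Y_{n+\ell,k}.$$

The first sum vanishes on a subspace of codimension at most $2K^2d$. Local minimality gives $Q\le0$ on that subspace, so $Q$ has at most $2K^2d$ positive eigenvalues. Its trace is $2\sum g_{n\ell}=2f_1$.

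Since $|Y_{ni}|\le M$, the Cauchy–Schwarz inequality gives

$$\|Q\|\le4\sum_\ell\max_n|g_{n\ell}|\le4wKM^2\sqrt{df_1}.$$

Therefore $2f_1\le2K^2d\cdot4wKM^2\sqrt{df_1}$, which is the stated bound. ∎

For comparison, if the rows of $\mathbf Y$ have norms bounded away from zero, independent random snapshot phases give a mean value of $f_1$ that grows linearly in $L$.

## III. Implementing a Chord Method

For Theorem 1, neither the expectations in (12) nor Brouwer's theorem is needed. The construction reduces to the following iteration, which can be applied to the output of any beam pattern design satisfying (2).

1. Permute the rows of $\mathbf X$ at random. Compute orthonormal bases of the spaces $\mathcal U_\ell$, which define $F$.
2. Draw $\xi$ uniformly from $\mathbb T^L$. Compute $\Gamma$ at $\xi$, and set $\phi=0$.
3. Repeat $\phi\leftarrow\phi-\Gamma F(\xi\odot e^{j\phi})$.

The current waveform is $\operatorname{diag}(\xi\odot e^{j\phi})\mathbf{PX}$. Each repetition takes $O(K^2dL)$ operations.

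**Theorem 4.** *Under (2), with probability at least $1-2L^{-3}$, the iteration converges to a rearrangement satisfying (3). On this event, after $k$ repetitions, every correlation at the target directions with lag in $\mathcal L$ has modulus at most $M^2L^{3/2}4^{-k}$.*

*Proof:* Condition on (17), and take $\Delta=0$ in (12). Let $\Lambda=\operatorname{diag}(e^{jn\vartheta})$. Then $F(\Lambda z)=O_\vartheta F(z)$, where $O_\vartheta$ rotates each coordinate pair belonging to lag $\ell$ through the angle $\pm\ell\vartheta$. Consequently $\Gamma(\Lambda\xi)=\Gamma(\xi)O_\vartheta^T$.

Suppose that $t_k(\Lambda\xi)=O_\vartheta t_k(\xi)$ for all $\vartheta$, as is true for $k=0$. Then $z_k(\Lambda\xi)=\Lambda z_k(\xi)$. So $\mathbb EF(z_k)$ is fixed by every $O_\vartheta$ and must vanish. The same relation then holds for $t_{k+1}$. Thus (12) is the stated iteration with $\phi=\Gamma t_k$, and $F_*=0$.

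On the event (15), inequality (11) applies to all consecutive iterates. Up to step $N=L$ they are regular, and afterwards they stay in the ball of Step 2. Hence $\|F(z_k)\|=\|t_{k+1}-t_k\|\le4^{-k}L$. Each correlation has a coefficient vector in $\mathcal U_\ell$ of norm at most $M^2\sqrt L$, which gives the bound. ∎

## IV. Results on the Code Length

### A. The length needed for a rearrangement

**Theorem 5.** *Let $M\ge2K$, let the $K$ steering vectors be distinct, and let $\mathcal L=\{1,\dots,d\}$. If*

$$K\le L<(K-1)(K-2)d,$$

*then almost every $\mathbf X\in\mathbb T^{L\times M}$ has no rearrangement satisfying (3).*

*Proof:* Let $\mathcal Z_k$ be the semialgebraic set of complex $L\times k$ matrices of rank $k$ whose correlations vanish at lags $1,\dots,d$. Take an element of $\mathcal Z_k$. Its $kd$ zero-padded column shifts by $1,\dots,d$ are independent in $\mathbb C^{L+d}$, because their Gram matrix is block diagonal and nonsingular. Deleting the last $d$ coordinates leaves rank at least $(k-1)d$. A further column must be orthogonal to these truncated shifts. In real dimensions,

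$$\dim\mathcal Z_{k+1}\le\dim\mathcal Z_k+2L-2(k-1)d .$$

Thus $\dim\mathcal Z_K\le2LK-(K-1)(K-2)d$. Row phases add at most $L$ dimensions, and there are finitely many permutations. So the rearrangements of elements of $\mathcal Z_K$ form a null set in $\mathbb C^{L\times K}$. The rank-deficient matrices also form a null set.

It remains to show that preimages of null sets under $\mathbf X\mapsto\mathbf{XA}$ are null. This holds if the map is a submersion almost everywhere. By analyticity, it suffices to find one point where the row map $x\mapsto x^T\mathbf A$ on $\mathbb T^M$ has real rank $2K$.

The first two $K\times K$ blocks $\mathbf A_1,\mathbf A_2$ of $\mathbf A$ are invertible by the Vandermonde formula. Set the first $K$ entries of $x$ to $1$ and the next $K$ to $e^{j\vartheta}$. The corresponding $2K$ derivatives are independent over $\mathbb R$ whenever $\det\operatorname{Im}(e^{j\vartheta}\mathbf A_2\mathbf A_1^{-1})\ne0$. This trigonometric polynomial is not identically zero, since its coefficient of $e^{jK\vartheta}$ is $(2j)^{-K}\det(\mathbf A_2\mathbf A_1^{-1})$. ∎

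The waveforms with $b<2K$ include a nonempty open set. To see this, repeat $K$ snapshots with independent images as equally as possible, and perturb them. Hence the factor $b^2d$ in (2) has the correct order when $b$ is of order $K$.

### B. Synthesis of a prescribed covariance

When all $LM$ phases may change, shorter codes suffice for covariances near the identity. The next theorem solves the synthesis problem of [4] exactly in that region.

**Theorem 6.** *There is an absolute constant $C_1$ with the following property. Let $\mathbf R$ be Hermitian with unit diagonal and $\|\mathbf R-I\|\le c_0$. If*

$$L\ge C_1(M+Kd)\log^2L,$$

*then there is a constant modulus $\mathbf X$ with $\mathbf X^H\mathbf X=L\mathbf R$ and $\mathbf A^H\mathbf X^H\mathbf S_\ell\mathbf X\mathbf A=0$ for all $\ell\in\mathcal L$.*

*Proof:* Stack the rows of $\mathbf X$ into $z\in\mathbb T^{LM}$. Let $e_i$ be the standard basis of $\mathbb C^M$, and let $u_i$ be an orthonormal basis of the column space of $\bar{\mathbf A}$. Let $\mathcal B$ consist of the matrices

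$$\frac{I_L\otimes e_ie_k^T}{\sqrt L}\quad(i<k),\qquad\frac{\mathbf S_\ell\otimes u_iu_k^H}{\sqrt{L-\ell}}\quad(\ell\in\mathcal L,\ \text{all }i,k).$$

They are orthonormal and strictly upper triangular. By (16), $\varepsilon\le(M+2Kd)/L$. Also $\log(LM)\le2\log L$. Apply Theorem 2 with $T=I_L\otimes(\mathbf R^T-I)$. ∎

For $\mathcal L=\{1,\dots,d\}$ and independent steering vectors, this length is optimal up to a factor $O(\log^2L)$. Indeed, $\mathbf R\succ0$ forces $L\ge M$. Independence of the zero-padded shifts by $0,\dots,d$ forces $L+d\ge K(d+1)$, which is the aperiodic bound of Tang, Fan and Matsufuji [17]. Together with $L>d$, these give $L\ge(M+Kd)/3$.

## V. Concluding Remarks

Under condition (2), the sidelobes of a constant modulus MIMO waveform on the prescribed lags can be removed exactly, at no cost in beam pattern or length. In this range the design problem of [1] separates into a zero-lag problem and a phase correction that provably converges.

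The results concern continuous phases and zero Doppler shift. Cross-correlations at lag zero belong to the covariance, and a rearrangement does not change them. The constants have not been optimized, and no guarantee is claimed at the short lengths simulated in [1]. Whether the factor $\log^2L$ can be removed remains open.
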